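# Optimal Accuracy of Relaxation Labeling for Weakly Coupled Markov Random Fields

Claude

*Autonomous unpublished manuscript*

Abstract—**Pelkowitz showed that maximum entropy relaxation estimates the *a posteriori* probabilities of a Markov random field with an error of second order in the coupling. We extend his algorithm to a local contraction that stores $O(D)$ numbers per vertex. Suppose that a weighted sum $c$ of the interactions at each vertex is at most $1/4$. Then the error at any vertex, maximized over all observations, is at most $10c^2/D$ on average over constants drawn at random in advance. Degrees and clique sizes are unrestricted, although large cliques carry exponentially large weights in $c$. Conversely, every continuous local operator with a unique fixed point and $d$ numbers per vertex has errors of order at least $c^4/d$ and $c^2/d^2$ on suitable fields with cliques of at most four vertices. Neither exponent in the upper bound can therefore be improved.**

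## I. Introduction

A relaxation labeling algorithm places a processor at each vertex of a graph and lets it revise its state from those of its neighbors until the states settle [1]. For a Markov random field (MRF) observed in noise, the aim is to read the *a posteriori* label probabilities from the fixed point. Pelkowitz [2] introduced maximum entropy relaxation (MER) for this purpose. He proved that on a fixed graph its error is of second order as the coupling tends to zero. This leaves open how the error can be reduced at a given coupling, and how much storage that requires.

Several lines of work bear on the question. MER reappears as the first level of the hierarchy of Rosen-Zvi, Jordan, and Yuille [3]. Higher levels, region methods [4], and loop corrections [5] gain accuracy by handling pairs, clusters, or whole neighborhoods, at a cost that grows with the degree. Correlation decay [6] and interpolation [7] reach any accuracy $\varepsilon$, with an exponent of $1/\varepsilon$ that grows with the degree. Yin and Zhang [8] recently removed the degree restriction for pair interactions. Their deterministic algorithm is centralized and takes time polynomial in $N/\varepsilon$ on $N$ vertices. The methods of [6]–[8] cover much stronger couplings than we do.

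Gibbs sampling [9] needs no degree bound, but $D$ independent runs give an error of order $D^{-1/2}$. For bounded degree, Chen *et al.* [10] obtain a power saving over the resulting cost of counting. Herded Gibbs sampling [11] has a proven first-order rate for independent and fully connected models.

We describe an extension of MER, called dithered MER (DMER). It has two main properties for weakly coupled fields.

- With $O(D)$ numbers per vertex, its error at any prescribed vertex is $O(c^2/D)$, uniformly in the graph and the observations. The case $D=1$ gives Pelkowitz's bound. A further factor $O(\log N)$ in storage covers all vertices at once, and rapidly decaying interactions give faster rates.
- In the worst case over fields and observations, no continuous local operator with a unique fixed point has a better exponent in $D$ or in $c$.

We know of no earlier determination of this tradeoff. Under the same weak coupling hypothesis, the method also gives all marginals in time nearly linear in the input length. The dependence on accuracy is $\varepsilon^{-1}$ with randomness and $\varepsilon^{-2}$ without it, up to logarithms.

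Several ingredients are borrowed. Replacing a Gibbs update by a complex variable with the same holomorphic moments is due to Salcedo [12]. Our variable comes from the product formula of the Markov–Krein correspondence [13]. Averaging over random lattice rules is classical, and the closest form is that of Dick, Goda, and Suzuki [14]. Lattices with nested periods appear in [15], and the coupling argument is Dobrushin's [16]. The lower bound is in the tradition of Abelson [17] and uses the sign patterns of Hobby and Rice [18].

Section II fixes the model, and Section III derives the transformation. Section IV proves the upper and lower bounds.

## II. Notation and Basic Assumptions

The vertices are $1,\dots,N$, and $B(n)$ is the set of neighbors of $n$. We identify the $K\ge2$ labels with the set $S$ of $K$th roots of unity. The symbol $|\cdot|$ denotes the modulus of a number and the $\ell^1$ norm of a vector.

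As in [2], the prior is a positive MRF and the observations $y(n)$ have independent noise. The posterior therefore has the form
$$\mu(X)\propto\prod_n b_n(x_n)\,\exp U(X),\qquad U=\sum_C U_C, \tag{1}$$
where $C$ ranges over cliques of at least two vertices. The probability vector $b_n$, called the *evidence* at $n$, is proportional to the likelihood of $y(n)$ times the one-vertex factor of the prior. We let $b=(b_n)$ range over all families of probability vectors. The quantity sought is the marginal $\mu_n$.

For $j\in S$, consider $\sum_{C\ni n}U_C$ with $x_n=j$. It is the restriction of a unique polynomial $H_{n,j}(w)$ of degree less than $K$ in each variable $w_m$, $m\in B(n)$. Put
$$F_{n,j}(w)=\frac{b_n(j)e^{H_{n,j}(w)}}{\sum_k b_n(k)e^{H_{n,k}(w)}}. \tag{2}$$
For $X\in S^N$, the vector $F_n(X)$ is the posterior law of $x_n$ given the other labels. Hence $\mu_n=E_\mu F_n(X)$. MER is the iteration
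$$p_n\leftarrow T_n(p)=E\,F_n(X),\qquad X\sim\textstyle\prod_m p_m. \tag{3}$$

Fix a real number $r\ge1$. The principal case is $r=1$. For a polynomial $H$, let $\langle H\rangle$ be the sum over its monomials of $|\text{coefficient}|^{1/r}128^{\text{degree}}$. The *coupling* is
$$c=c_r=\max_n\sum_j\langle H_{n,j}\rangle, \tag{4}$$
and our standing assumption is $c\le1/4$.

For binary pair potentials $J_{nm}x_nx_m$, we have $c_1=256\max_n\sum_m|J_{nm}|$. In general, discrete Fourier inversion gives
$$c_1\le K\max_n\sum_{C\ni n}128^{K(|C|-1)}\max|U_C|. \tag{5}$$
In [2] the local characteristics depend differentiably on a parameter, here called $\theta$, with independence at $\theta=0$. The canonical potentials $U_C$ are then $O(\theta)$, so $c_1=O(|\theta|)$.

A *relaxation algorithm of width $d$* gives each vertex a compact state set in $\mathbb R^d$. The new state of $n$ is a continuous function of $b_n$ and the states in $B(n)$, and there must be exactly one fixed point for each $b$. The estimate $\hat p_n$ is any function of $b_n$ and the fixed-point states in $B(n)$. All these functions may depend on the entire prior. The error at $n$ is
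$$\operatorname{err}_n=\sup_b|\hat p_n-\mu_n|. \tag{6}$$

We shall use scalar and vector series $f=\sum_h f_h(b)\xi^h$ in finitely many variables $\xi$ of modulus one, called *phases*. Here $h$ is an integer vector. Given a weight with $\omega\ge1$, $\omega(0)=1$, and $\omega(h+h')\le\omega(h)\omega(h')$, put
$$\|f\|=\sum_h\omega(h)\sup_b|f_h(b)|^{1/r}. \tag{7}$$
The series with $\|f\|<\infty$ form a complete metric space, and $\|\cdot\|$ is subadditive and submultiplicative. Numbers are constant series, with $\|x\|=|x|^{1/r}$. Evaluating a series at a point $(b,\xi)$ does not increase $\|\cdot\|$.

For a vector series $a$ and numbers $|\phi_j|\le1$, we have $\|\sum_j\phi_ja_j\|\le\|a\|\le\sum_j\|a_j\|$. If $\psi$ is a power series with coefficients of modulus at most one and $\|f\|,\|f'\|\le t<1$, termwise estimation gives
$$\|\psi(f)-\psi(0)\|\le\frac{\|f\|}{1-t},\qquad \|\psi(f)-\psi(f')\|\le\frac{\|f-f'\|}{(1-t)^2}. \tag{8}$$

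## III. Derivation of the Dithered Transformation

MER ignores the correlations among neighbors. Gibbs sampling retains them, but drawing a label is a discontinuous operation. Our first step is to replace the draw by a smooth function of one phase that has the same moments.

*Lemma 1:* Let $R=24^r$. Let $a$ be a vector series and $\zeta$ a scalar series, with $\|a\|,\|\zeta\|,\|\zeta^{-1}\|\le2$. The equation
$$g=-\sum_{j\in S}a_j\log\Big(1-\frac{j\,e^{-g}}{R\zeta}\Big) \tag{9}$$
has a unique solution with $\|g\|\le1/4$, and iteration from zero converges to it geometrically. Put $W(a,\zeta)=R\zeta e^g$. If also $\|a'\|\le2$, then
$$\|W(a,\zeta)\|\le64,\qquad\|W(a,\zeta)-W(a',\zeta)\|\le18\|a-a'\|. \tag{10}$$
If $a$ is a numerical vector with $\sum_ja_j=1$, and $f$ is holomorphic for $|w|<64^r$, then
$$\int_0^1 f\big(W(a,e^{2\pi\mathrm it})\big)\,dt=\sum_ja_jf(j). \tag{11}$$

*Example 1:* For $K=2$ and $a_1+a_{-1}=1$, write $\bar a=a_1-a_{-1}$. Then
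$$W=R\zeta+\bar a+\frac{1-\bar a^2}{2R\zeta}+\cdots.$$
Thus $W$ is the mean label plus a rotating dither. The averages of $W$ and $W^2$ are $\bar a$ and $1$, as for a label $\pm1$.

The second step is to check that (2) tolerates such complex arguments.

*Lemma 2:* If $\|w_m\|\le128$ for all $m$, then $F_n(w)$ is defined and
$$\|F_n(w)-b_n\|\le4c. \tag{12}$$
There are numbers $\gamma_{nm}\ge0$ with $\sum_m\gamma_{nm}\le c/16$ such that, if all $\|w_m\|,\|w'_m\|\le64$, then
$$\|F_n(w)-F_n(w')\|\le\sum_m\gamma_{nm}\|w_m-w'_m\|. \tag{13}$$

Both lemmas are proved in Appendix A.

By (13), changing the single label $x_m$ changes $F_n(X)$ by at most $2\gamma_{nm}^r$. Put $\kappa=(c/16)^r$. If two random configurations disagree at each vertex with probability at most $\eta$, it follows that
$$E|F_n(X)-F_n(X')|\le2\kappa\eta. \tag{14}$$
Coupling two product measures vertex by vertex now gives
$$\|T_n(p)-T_n(p')\|\le(c/16)\max_m\|p_m-p'_m\|. \tag{15}$$

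We can now define DMER. Let $D=2^L$ with $L\ge0$. A *design* consists of integers $0\le z_{n,l}<2^l$, one for each vertex $n$ and each level $0\le l\le L$. It determines the phases
$$\xi_{n,l}[k]=\exp(2\pi\mathrm i\,kz_{n,l}/2^l). \tag{16}$$
Vertex $n$ stores a probability vector $p_n$ and complex numbers $w_{n,l}[k]$ of modulus at most $64^r$. At level $l$, the index $k$ is read modulo $2^l$. The width is thus $4D+K-3$. The transformation is
$$\begin{aligned}
p_n&\leftarrow T_n(p),\\
w_{n,0}[0]&\leftarrow W(T_n(p),1),\\
w_{n,l}[k]&\leftarrow W\big(F_n(w_{<n,l}[k],\,w_{>n,l-1}[k]),\ \xi_{n,l}[k]\big),\qquad l\ge1.
\end{aligned} \tag{17}$$
In the last line, neighbors $m<n$ supply their values at level $l$, and neighbors $m>n$ supply those at level $l-1$. With $\bar w_m[k]=W(p_m,\xi_{m,L}[k])$, the estimate is
$$\hat p_n=p_n+\operatorname{Re}\frac1D\sum_{k=0}^{D-1}\Big(F_n(w_{\cdot,L}[k])-F_n(\bar w[k])\Big). \tag{18}$$

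By (10) and (12), the transformation maps the state space into itself. By (10), (13), and (15), it is a contraction of ratio $18c/16<1/3$ for the maximum of $\|\cdot\|$ over the stored quantities. Synchronous iteration therefore converges from any start to a unique fixed point. For $D=1$, the correction in (18) vanishes there, and DMER returns the MER estimate.

## IV. Optimality of Dithered Relaxation

*Theorem 1:* Let $r\ge1$ and $c=c_r\le1/4$. Choose the $z_{n,l}$ independently and uniformly. Then at every vertex
$$E_z\big[\operatorname{err}_n^{1/r}\big]\le\frac{10c^2}{D}. \tag{19}$$

The supremum over observations is inside the expectation. Hence, for any prescribed vertex or weighted average over vertices, one fixed design satisfies the bound for all observations.

*Proof:* We first treat the phases $\xi_{n,l}$ as free variables. Let $p$ be the MER fixed point, regarded as a function of $b$. Since $p_n$ is an average of values of $F_n$, (12) gives $\|p_n-b_n\|\le4c$. Define series in order of increasing $l$, and within each level in order of increasing $n$, by
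$$a_{n,0}=p_n,\qquad a_{n,l}=F_n(w_{<n,l},w_{>n,l-1})\ \ (l\ge1),\qquad w_{n,l}=W(a_{n,l},\xi_{n,l}). \tag{20}$$
Put $\bar w_m=W(p_m,\xi_{m,L})$ and
$$G=F_n(w_{\cdot,L})-F_n(\bar w)=\sum_hG_h(b)\xi^h .$$
The series $w_{n,l}$ involves only phases of level at most $l$. Its value at (16) therefore depends only on $k$ modulo $2^l$, and these values form the fixed point of (17).

*Size of the series.* Let
$$\nu(h)=\sum_{m,l}2^{-l}|h_{m,l}|,$$
and let $\|\cdot\|_l$ denote (7) with weight $1+2^l\nu(h)$. Then $\|\xi_{m,l}^{\pm1}\|_l=2$ and $\|f\|_l\le2\|f\|_{l-1}$. We claim that
$$\|a_{m,l}-b_m\|_l\le4c,\qquad\|w_{m,l}\|_l\le64. \tag{21}$$
The first inequality implies the second by Lemma 1, and it holds at level zero. At a later level, induction shows that every argument of $F_m$ in (20) has $\|\cdot\|_l\le128$, so (12) applies. This proves (21).

Now (10) gives $\|\bar w_m\|_L\le64$ and $\|w_{m,L}-\bar w_m\|_L\le18\cdot8c$. By (13),
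$$\|G\|_L\le9c^2. \tag{22}$$

*The constant term.* The recursion (20) replaces one coordinate of a vector $w$ at a time, using a fresh phase each time. Let $f$ be holomorphic on the polydisc $|w_m|<64^r$. By (11), averaging $f$ over the phase used in an update of coordinate $m$ gives
$$\sum_jF_{m,j}(w)\,f(w\text{ with }w_m\text{ replaced by }j).$$
This function is again holomorphic on the polydisc. On $S^N$, it is the Gibbs update at $m$ applied to $f$.

Integrate the phases in the reverse order of their use. By (11), the final integration over level zero takes the expectation under $\prod_m p_m$. Likewise, $F_n(\bar w)$ has mean $T_n(p)=p_n$. Thus
$$p_n+G_0=E\,F_n(X^L), \tag{23}$$
where $X^0\sim\prod_mp_m$ and $X^L$ results from $L$ Gibbs sweeps in the order $1,\dots,N$.

Let $X^*\sim\mu$. The law of $x_m^*$ given the preceding labels is an average of values of $F_m$. It is therefore within $(4c)^r$ of $b_m$, and within $2(4c)^r$ of $p_m$. Sequential optimal coupling makes $X^0$ and $X^*$ disagree at each vertex with probability at most $(4c)^r$.

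Now apply optimally coupled Gibbs updates to both configurations. The second keeps the law $\mu$. By (14), each sweep multiplies the bound on the disagreement probabilities by $\kappa\le2^{-r}$. One more application of (14) gives
$$|p_n+G_0-\mu_n|\le2\kappa^{L+1}(4c)^r\le(c^2/D)^r. \tag{24}$$

*The other terms.* The average of $\xi[k]^h$ over $0\le k<D$ is one if $\sum_{m,l}h_{m,l}z_{m,l}2^{-l}$ is an integer, and zero otherwise. In the first case, say that $h$ survives.

Suppose $h_{m,l}\ne0$, and fix all entries of the design except $z_{m,l}$. At most $\gcd(h_{m,l},2^l)\le|h_{m,l}|$ of its $2^l$ values let $h$ survive. Each nonzero $h$ thus survives with probability at most $\nu(h)$. Hence
$$E_z\sup_b\Big|\frac1D\sum_kG(\xi[k])-G_0\Big|^{1/r}\le\sum_h\nu(h)\sup_b|G_h|^{1/r}\le\frac{\|G\|_L}{D}. \tag{25}$$
Combining (22), (24), and (25) proves (19). ∎

*Corollary 1:* Under the hypotheses of Theorem 1, let $0<\delta<1$. Run an odd number $J\ge8\ln(N/\delta)$ of independent designs and take componentwise medians. With probability at least $1-\delta$, the result is within $(40c^2/D)^r$ of $\mu_n(j)$ for all $n$, $j$, and $b$.

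*Proof:* By Markov's inequality, a design exceeds this error at $n$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the designs do so with probability at most $e^{-J/8}$. Sum over $n$. ∎

*Example 2:* Suppose that degrees are at most $\Delta$ and $|U_C|\le\theta$. Then $c_r\le A\theta^{1/r}$ for all $r\ge1$, with $A\ge1$ depending only on $K$ and $\Delta$. For $0<\theta\le1/(8A)$, take $r=\log(1/\theta)/\log(8A)$. Corollary 1 gives an error of at most $D^{-r}=\theta^{\log D/\log(8A)}$. A fixed $D$ thus replaces the second order of [2] by any desired order.

For a case with unbounded degrees, take binary pixels in the plane with $|J_{nm}|\le\theta\operatorname{dist}(n,m)^{-\sigma}$. For each $1\le r<\sigma/2$, the error is $O(D^{-r})$ once $\theta$ is small enough, whatever the size of the image.

Evaluating $T_n$ can take time exponential in the degree, but it can be omitted. Let $M$ be $NK$ plus the total length of the $H_{n,j}$, written as lists of monomials. Count arithmetic operations, exponentials, and logarithms at unit cost. The following is proved in Appendix B.

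*Corollary 2:* Let $c_1\le1/4$ and $0<\varepsilon,\delta\le1/2$. All the $\mu_n(j)$ can be computed to within $\varepsilon$

(a) with probability at least $1-\delta$, in $O(M\varepsilon^{-1}\log(1/\varepsilon)\log(N/\delta))$ operations;

(b) deterministically, in $M\varepsilon^{-2}\operatorname{polylog}(N/\varepsilon)$ operations.

We next show that, for $r=1$, neither exponent in (19) can be improved.

*Theorem 2:* For each $K$ there is $\gamma>0$ such that the following hold for all $0<c\le1/4$ and all integers $d\ge1$.

(a) There is a prior with $c_1\le c$ and cliques of at most four vertices, together with a vertex $o$, such that every relaxation algorithm of width $d$ has $\operatorname{err}_o\ge\gamma c^4/d$.

(b) There is a prior with $c_1\le c$ and cliques of at most three vertices such that every relaxation algorithm of width $d$ has $N^{-1}\sum_n\operatorname{err}_n\ge\gamma c^2/d^2$.

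*Proof:* Fix a map of $S$ onto $\{\pm1\}$, and call the image of a label its spin. We use the same letter for a vertex and its spin. All evidence will be supported on two fixed labels of opposite spin, so it is specified by its mean.

Put $s=8d$ and $\lambda=c/(2K128^{3K})$. Each potential below is a multiple of a product of at most four spins, and the coefficients at each vertex sum to at most $2\lambda$. Thus $c_1\le c$ by (5). Two vertices are adjacent exactly when they share a potential. We need three facts.

First, suppose that a spin $\alpha$ occurs in just one potential $t\alpha\sigma$, where $\sigma$ is a product of other spins. For $a\in[-1,1]$, we *set $\alpha$ to $a$* by giving it evidence of mean $\tanh(ta/2)/\tanh t$. Summing over $\alpha$ then leaves a constant multiple of $\exp(ta\sigma/2)$. Vertices that are not set receive evidence of mean zero.

Second, let $\tau:[-1,1]^{s\times s}\to\mathbb R^{s^2/2}$ be continuous. Then there is a matrix $a$ with
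$$\tau(a)=\tau(-a),\qquad\sum_{i,k}a_{ik}^2\ge s^2/2. \tag{26}$$
To see this, take a unit vector $x\in\mathbb R^{s^2/2+1}$. Cut $[0,s^2]$ into consecutive intervals of lengths $s^2x_i^2$, and give the $i$th interval the sign of $x_i$. The integrals of this sign function over the $s^2$ unit intervals form a matrix $a(x)$. It is continuous and odd in $x$, and at most $s^2/2$ of its entries differ from $\pm1$. The Borsuk–Ulam theorem, applied to $\tau(a(x))$, gives (26).

We may take $\tau$ to be a list of fixed-point states. Indeed, the fixed point is continuous in $b$, since its graph is closed and the state space is compact.

Third, let $a$ satisfy (26), let $u_i,v_k$ be independent uniform spins, and put $Q=(4s)^{-1}\sum_{i,k}a_{ik}u_iv_k$. Then
$$\tfrac1{32}\le EQ^2\le\tfrac1{16},\qquad E\sinh^2Q\le1,\qquad E\cosh^2Q\le2. \tag{27}$$
The first pair of bounds follows from orthogonality. For the others, let $Y_k=\sum_ia_{ik}u_i$ and let $Z$ be standard normal. Using $\cosh t\le e^{t^2/2}$, convexity, and $e^{t^2/2}=Ee^{tZ}$, we get
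$$E\cosh2Q=Ee^{2Q}\le E\exp\sum_k\frac{Y_k^2}{8s^2}\le\max_kE\exp\frac{Y_k^2}{8s}\le Ee^{Z^2/8}=\frac2{\sqrt3}.$$

*Part (a).* With $i,k$ ranging from $1$ to $s$, take
$$U=\frac{\lambda}{s^2}\sum_{i,k}o\,\alpha_{ik}u_iv_k+\lambda\sum_i(u_iu'_i+v_iv'_i)+\frac\lambda s\sum_{i,k}\beta_{ik}u'_iv'_k. \tag{28}$$
Call $o,\alpha,u,v$ the left half and $u',v',\beta$ the right half. The only edges between the halves are $u_iu'_i$ and $v_iv'_i$.

Let $b(a,a')$ be the evidence that sets $\alpha$ to $a$ and $\beta$ to $a'$. Let $\tau(a)$ list the states of $u,v,u',v'$ at the fixed point for $b(a,a)$. It has $4sd=s^2/2$ coordinates. Choose $a$ as in (26).

Join the left half of the fixed point for $b(a,a)$ to the right half of the fixed point for $b(-a,-a)$. The two agree at both ends of every crossing edge, so the result is the fixed point for $b(a,-a)$. The estimate at $o$ is therefore the same for $b(a,a)$ and $b(a,-a)$.

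Let $E$ now refer to the measure defined by the middle sum in (28). Under it, the pairs $(u_i,u'_i)$ and $(v_k,v'_k)$ are independent, each with uniform marginals and correlation $\rho=\tanh\lambda$. Let $Q'$ be $Q$ evaluated at $(u',v')$, and put $t_1=2\lambda/s$ and $t_2=2\lambda$.

For evidence $b(a,\pm a)$, summing over $\alpha$ and $\beta$ leaves the weight $\exp(t_1oQ\pm t_2Q')$. Reversing all of $v,v'$ reverses both $Q$ and $Q'$. The posterior mean of $o$ is thus $\pm m$, where
$$m=\frac{E[\sinh(t_1Q)\sinh(t_2Q')]}{E[\cosh(t_1Q)\cosh(t_2Q')]}. \tag{29}$$
By (27) and the Cauchy–Schwarz inequality, the denominator is at most 2.

For $i=1,2$, write $\sinh(t_iQ)=t_iQ+f_i$. Then $|f_i|\le t_i^3|\sinh Q|$, so $f_i$ has $L^2$ norm at most $t_i^3$. Both $Q$ and $f_i$ are odd in $u$ and odd in $v$, so their multilinear expansions contain only monomials of degree at least two. A monomial of degree $q$ has correlation $\rho^q$ with its primed copy, and correlation zero with every other primed monomial. Since $t_1,t_2\le1/8$, the Cauchy–Schwarz inequality bounds the numerator below by
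$$\rho^2t_1t_2\Big(\frac1{32}-\frac{t_1^2}4-\frac{t_2^2}4-t_1^2t_2^2\Big)\ge\frac{\rho^2t_1t_2}{64}.$$
As $\rho\ge\lambda/2$, we obtain $m\ge\lambda^4/(128s)$. The two marginals are at distance $2m$ and receive the same estimate, so $\operatorname{err}_o\ge m$.

*Part (b).* Take
$$U=\frac\lambda s\sum_{i,k}(o_{ik}+\beta_{ik})u_iv_k,$$
and set $\beta$ to $a$. Apply (26) to the fixed-point states of $u,v$, padded with zeros. The only neighbors of $o_{ik}$ are $u_i$ and $v_k$, so its estimate is the same for $a$ and $-a$.

The posterior weight of $(u,v)$ is $e^{2\lambda Q}$. The posterior mean $m_{ik}$ of $o_{ik}$ is $\tanh(\lambda/s)$ times that of $u_iv_k$, and it changes sign with $a$. Hence the error at $o_{ik}$ is at least $|m_{ik}|$. By (27),
$$\sum_{i,k}|m_{ik}|\ge\sum_{i,k}a_{ik}m_{ik}=4s\tanh(\lambda/s)\,\frac{E[Q\sinh(2\lambda Q)]}{E\cosh(2\lambda Q)}\ge\frac{\lambda^2}{16}.$$
There are at most $4s^2$ vertices, which proves (b). ∎

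## V. Conclusion

The two theorems can be stated together. For a prior and a probability weighting of its vertices, consider the infimum of the weighted error over algorithms of width $d$. Let $\mathcal E(c,d)$ be the supremum of this quantity over all weightings and all priors with $c_1\le c$. For $0<c\le1/4$ and $d\ge K+1$, taking the largest admissible $D$ gives
$$\gamma\max\Big(\frac{c^4}d,\frac{c^2}{d^2}\Big)\le\mathcal E(c,d)\le\frac{80c^2}{d-K+3}.$$
The optimal error is thus of order $1/d$ at fixed coupling, and of order $c^2$ at fixed width.

Several questions remain. The bounds do not determine $\mathcal E$ when $c$ and $d$ vary together. They also leave open the best rate for pair potentials alone or for $r>1$, and whether the factor $\log N$ in Corollary 1 is needed. Finally, our coupling threshold is small, namely $\sum_m|J_{nm}|\le1/1024$ for binary pairs. We have not shown that the rate $1/d$ persists throughout Dobrushin's uniqueness region.

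## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Put $q=e^{-g}/(R\zeta)$ and $m_k=\sum_ja_jj^k$. The right side of (9) is
$$\Phi(g)=\sum_{k\ge1}m_kq^k/k,\qquad\|m_k\|\le2.$$
For $\|g\|\le1/4$, (8) gives $\|e^{\pm g}\|\le4/3$. Hence $\|q\|\le1/9$ and $\|\Phi(g)\|\le1/4$. On this ball, the Lipschitz constant of $\Phi$ is at most
$$2\cdot(9/8)^2\cdot(1/12)\cdot(4/3)^2=3/8 .$$
The contraction mapping theorem gives the solution, and $\|W\|\le24\cdot2\cdot(4/3)=64$.

Replacing $a$ by $a'$ changes $\Phi$ by at most $\|a-a'\|/8$, and hence the solution by at most $\|a-a'\|/5$. It changes $W$ by at most $48\cdot(16/9)\|a-a'\|/5\le18\|a-a'\|$. By uniqueness, evaluating the series solution at a point gives the numerical solution at that point.

For numerical $a$, the iterates converge uniformly on $1/2<|\zeta|<2$, so $g$ is holomorphic there. Since $|g|\le1/4$, the curves $R\zeta e^{tg}$, with $|\zeta|=1$ and $0\le t\le1$, lie in $1<|w|<64^r$. Thus $W$ winds once around each point of $S$ as $\zeta$ traverses the unit circle.

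Differentiating $W=R\zeta e^g$ and $g=-\sum_ja_j\log(1-j/W)$, and using $\sum_ja_j=1$, we get
$$\frac{d\zeta}\zeta=\frac{dW}W-dg=\sum_j\frac{a_j\,dW}{W-j}.$$
Cauchy's integral formula now gives (11). ∎

*Proof of Lemma 2:* By (4), $\sum_j\|H_{n,j}(w)\|\le c$. Put $u_j=b_n(j)(e^{H_{n,j}(w)}-1)$ and $\bar u=\sum_ju_j$. By (8),
$$\|\bar u\|\le\|u\|\le4c/3\le1/3,\qquad\|(1+\bar u)^{-1}\|\le3/2.$$
Since $F_n(w)-b_n=(u-\bar ub_n)/(1+\bar u)$ and $\|b_n\|=1$, we obtain (12). In particular, $\|F_n(w)\|\le2$.

With primes referring to $w'$,
$$F_n(w)-F_n(w')=\frac{u-u'-(\bar u-\bar u')F_n(w')}{1+\bar u}.$$
Therefore
$$\|F_n(w)-F_n(w')\|\le\tfrac92\|u-u'\|\le8\sum_j\|H_{n,j}(w)-H_{n,j}(w')\|.$$
When all arguments have $\|\cdot\|\le64$, a monomial $\prod_mw_m^{k_m}$ of degree $k\ge1$ changes by at most $64^{k-1}\sum_mk_m\|w_m-w'_m\|$. Collecting terms defines the $\gamma_{nm}$. Since $k\,64^{k-1}\le128^{k-1}$, their sum is at most $8c/128$. ∎

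## Appendix B: Proof of Corollary 2

Take $r=1$. In (20), use $a_{n,0}=b_n$, and estimate $\mu_n$ by the real part of the average of $F_n(w_{\cdot,L})$. The proof of Theorem 1 applies with $G=F_n(w_{\cdot,L})-b_n$ and gives
$$\|G\|_L\le4c\le1,\qquad|b_n+G_0-\mu_n|\le2^{-L}.$$
The expected error is thus at most $2/D$.

Evaluating the levels in order takes $O(D)$ sweeps of the graph. Each value of $W$ is computed to accuracy $O(\varepsilon)$ by $O(\log(1/\varepsilon))$ iterations of (9). Exact values have modulus at most 32, so the approximate values stay within the range of Lemma 2. Contraction keeps the accumulated error $O(\varepsilon)$. Taking $D$ of order $1/\varepsilon$ and using medians as in Corollary 1 proves (a).

For (b), let $L=\lceil\log_2(1/\varepsilon)\rceil$ and use the single weight $2^{|h|}$ at all levels. The induction for (21) is unchanged, so $\sum_h2^{|h|}|G_h|\le1$. We choose the phases by the method of small-bias sample spaces [19].

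Number the phases $1,\dots,I$, where $I=N(L+1)$. Kautz and Singleton [20] construct explicit sets $A_1,\dots,A_I\subset\{1,\dots,m\}$, with $L\le m=O(L^2\log^2I)$, none of which is covered by $L$ or fewer of the others. Take a prime $P$ between $(m/\varepsilon)^2$ and twice that number, and average over the points
$$\xi_i[k]=\exp\Big(\frac{2\pi\mathrm i}P\sum_{t\in A_i}k^t\Big),\qquad0\le k<P.$$

If $0<|h|\le L$, the polynomial $\sum_ih_i\sum_{t\in A_i}k^t$ has a coefficient equal to some nonzero $h_i$. Its degree modulo $P$ therefore lies between $1$ and $m<P$. For such a polynomial, Weil's bound [21] states that the complete exponential sum has modulus at most $(m-1)\sqrt P$. The average of $\xi[k]^h$ thus has modulus at most $\varepsilon$.

The terms with $|h|>L$ contribute at most $2^{-L}$, so the total error is $O(\varepsilon)$. The computation takes $O(PL)$ sweeps. Rescaling $\varepsilon$ proves (b). ∎
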